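\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\xf}{x^{\mathrm{feas}}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Convergence Proof of the Penalty Decomposition Algorithm for
Mean-Reverting Portfolios with Sparsity and Volatility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse and volatile mean-reverting portfolios can be computed by a penalty
decomposition scheme. The main theorem of Mousavi and Shen asserts that a
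subsequence of its iterates tends to a feasible point, and that this point
satisfies the KKT conditions under Robinson's condition. Their proof constructs
three sequences of Lagrange multipliers and bounds them by contradiction. We give
a direct proof that uses no such sequence: each iterate is tested along a
direction in which the penalty term has zero derivative. The feasibility part of
the theorem tacitly relies on a restart step of Lu and Zhang. We show by an
example that it is false when this step is simply omitted, and we prove that a
feasible start with a large initial penalty can take the place of the step.
\end{abstract}

\section{Introduction} \label{sec:intro}

A mean-reverting portfolio is useful for statistical arbitrage when it holds few
assets and fluctuates enough to cover the cost of trading \cite{CA}. Measuring
mean reversion by the predictability of Box and Tiao \cite{BT} leads to the problem
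\[
(P): \qquad \min_{x\in\R^N} \ x^TMx \qquad \mbox{subject to} \qquad
x^TAx\ge\phi, \quad x^Tx=1, \quad \|x\|_0\le k,
\]
with symmetric positive definite matrices $M$ and $A$, a volatility threshold
$\phi>0$, and a sparsity level $1\le k\le N$. Mousavi and Shen \cite{MS} adapt the
penalty decomposition method of Lu and Zhang \cite{LZ} to $(P)$. The method keeps
two copies $x$ and $y$ of the variable and penalizes their difference. Their main
theorem \cite[Proposition~3.1]{MS} has two parts: (i) the two copies have a common
$k$-sparse limit along a subsequence; (ii) this limit is a KKT point if it
satisfies Robinson's condition.

The proof in \cite{MS} is modeled on \cite{LZ}. It bounds the solutions of the
$x$-subproblem, solves the $y$-subproblem in closed form, and obtains three
multiplier sequences from the optimality conditions. It then supposes that these
are unbounded, normalizes them, extracts a limit, and reaches a contradiction in
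each of two cases. A further extraction gives the KKT multipliers. Mousavi and
Michailidis \cite{MM} extend the theorem to other measures of mean reversion.
Two other routes are known for related methods. Kanzow and Lapucci \cite{KL} show
that feasible limits are asymptotically stationary, a notion also used in the
recent work \cite{MKBK}. Stationarity then requires a continuity property of normal
cones, which has to be assumed or derived from a constraint qualification. The
classical analysis of the quadratic penalty method \cite[Theorem~17.2]{NW} instead
solves for the multiplier estimates, using linear independence of the constraint
gradients. These routes also pass through sequences of multipliers.

Our proof attaches no multipliers to the iterates. It rests on one observation: a
direction that is tangent at $y$ to the unit sphere of the current support is
orthogonal to $x-y$. The optimality of $x$ along such a direction is therefore an
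inequality without the penalty parameter, and we can pass to the limit in it at
once. The argument needs only two elementary lemmas, both proved below.

The statement itself needs one correction. For the equality of the two limits,
\cite{MS} refers to the argument of \cite{LZ}. That argument depends on a restart
from a feasible point, which is part of the algorithms in \cite{LZ,MM} but is
missing from the listing in \cite[Algorithm~3]{MS}.\footnote{All references to
\cite{MS} are to the arXiv version of April 2021.} Without the restart, part (i) is
false (Example~\ref{ex:fail}). We therefore prove (i) with the restart, and (ii)
with or without it. We also prove (i) for the algorithm as listed in \cite{MS} when
the starting point is feasible and the initial penalty is large.

Section~\ref{sec:setup} recalls the optimality conditions and the algorithm.
Section~\ref{sec:proof} contains the whole proof of the theorem.
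Section~\ref{sec:norestart}, which that proof does not use, treats the scheme
without restarts.

{\it Notation}. We write $\|x\|$ for the Euclidean norm of $x$ and $\|x\|_0$ for
the size of its support. Given $\Lcal\subseteq\{1,\dots,N\}$ with complement
$\Lcal^c$, the subvector of $x$ indexed by $\Lcal$ is $x_\Lcal$, and $x$ is
\emph{supported in} $\Lcal$ if $x_{\Lcal^c}=0$. The coordinate vectors are
$e_1,\dots,e_N$, and $T^\perp$ is the orthogonal complement of a subspace $T$.

\section{Optimality Conditions and the Penalty Decomposition Algorithm}
\label{sec:setup}

\subsection{Optimality Conditions on a Fixed Index Set}

Let $x^*$ be feasible for $(P)$ and supported in $\Lcal$, where $|\Lcal|=k$. As in
\cite{MS}, $x^*$ is a \emph{KKT point} for $\Lcal$ if there are $\lambda,\mu\in\R$
and $w\in\R^N$ with
\begin{equation} \label{eq:kkt}
Mx^*-\lambda Ax^*+\mu x^*+w=0, \qquad w_\Lcal=0, \qquad \lambda\ge0, \qquad
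\lambda\big((x^*)^TAx^*-\phi\big)=0.
\end{equation}
\emph{Robinson's condition} holds at $x^*$ for $\Lcal$ if
\begin{equation} \label{eq:rob}
\Big\{\big(-2d^TAx^*-v,\ 2d^Tx^*,\ d_{\Lcal^c}\big) \ \Big|\ d\in\R^N,\ v\in V\Big\}
=\R\times\R\times\R^{N-k},
\end{equation}
where $V=\R$ if $(x^*)^TAx^*>\phi$, and $V=(-\infty,0]$ if $(x^*)^TAx^*=\phi$.

\subsection{Overview of the Algorithm}

Put
\[
\Xcal:=\{x \mid x^TAx\ge\phi\}, \qquad
\Ycal:=\{y \mid \|y\|=1,\ \|y\|_0\le k\}, \qquad
q_\rho(x,y):=x^TMx+\rho\|x-y\|^2 .
\]
The set $\Xcal$ is closed, $\Ycal$ is compact, and $\Xcal\cap\Ycal$ is the feasible
set of $(P)$. Algorithm~\ref{algo:PD} is \cite[Algorithm~3]{MS} together with the
restart of \cite[Section~4.1]{LZ}.

\begin{algorithm}[H]
\caption{Penalty Decomposition Scheme}
\label{algo:PD}
\begin{algorithmic}[1]
\STATE Choose $r>1$, $\rho_0>0$, and $y^{0,0}\in\Ycal$. For the restart, choose also
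$\xf\in\Xcal\cap\Ycal$ and
$\Upsilon\ge\max\{(\xf)^TM\xf,\ \min_{x\in\Xcal}q_{\rho_0}(x,y^{0,0})\}$.
\FOR{$j=0,1,2,\dots$}
\STATE Obtain $(x^j,y^j)$ by iterating, for $s=0,1,2,\dots$,
\[
x^{j,s+1}\in\Argmin_{x\in\Xcal}q_{\rho_j}(x,y^{j,s}), \qquad
y^{j,s+1}\in\Argmin_{y\in\Ycal}q_{\rho_j}(x^{j,s+1},y).
\]
\STATE Set $\rho_{j+1}=r\rho_j$ and $y^{j+1,0}=y^j$.
\STATE Restart: if $\min_{x\in\Xcal}q_{\rho_{j+1}}(x,y^j)>\Upsilon$, reset
$y^{j+1,0}=\xf$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the analysis of \cite{MS}, the inner loop is understood to deliver, after
finitely many steps or as an accumulation point, a pair that is optimal in each
block (called a saddle point in \cite{LZ,MS}):
\begin{equation} \label{eq:saddle}
x^j\in\Argmin_{x\in\Xcal}q_{\rho_j}(x,y^j), \qquad
y^j\in\Argmin_{y\in\Ycal}q_{\rho_j}(x^j,y).
\end{equation}
Remark~\ref{rem:inner} discusses this convention. Since no inner step increases
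$q_{\rho_j}$, we also have
\begin{equation} \label{eq:descent}
q_{\rho_j}(x^j,y^j)\le\min_{x\in\Xcal}q_{\rho_j}(x,y^{j,0}).
\end{equation}

\section{Convergence of the Penalty Decomposition Scheme} \label{sec:proof}

The first lemma is all that we need to know about the $y$-subproblem. The second is
Farkas' lemma for a single inequality.

\begin{lemma} \label{lem:parallel}
Let $y$ be a point of $\Ycal$ nearest to $x$, and let $y$ be supported in $\Lcal$
with $|\Lcal|=k$. Then $x_\Lcal$ is a multiple of $y_\Lcal$.
\end{lemma}

\begin{proof}
Every unit vector $u$ supported in $\Lcal$ lies in $\Ycal$ and has
$\|x-u\|^2=\|x\|^2+1-2x_\Lcal^Tu_\Lcal$. Hence
$x_\Lcal^Ty_\Lcal=\max_u x_\Lcal^Tu_\Lcal=\|x_\Lcal\|$, which is the equality case
of the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma} \label{lem:farkas}
Let $T$ be a subspace of $\R^N$ and $a,g\in\R^N$. Suppose that
$H:=\{d\in T\mid a^Td>0\}$ is nonempty and $g^Td\ge0$ for all $d\in H$. Then
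$g-\lambda a\in T^\perp$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
Take $h\in H$ with $a^Th=1$, and let $\lambda:=g^Th\ge0$. For $d\in T$ and every
$t\in\R$, the vector $h+t\big(d-(a^Td)h\big)$ lies in $H$, so
$\lambda+t(g-\lambda a)^Td\ge0$. This forces $(g-\lambda a)^Td=0$.
\end{proof}

We now prove the theorem of Mousavi and Shen.

\begin{proposition} \label{prop:main}
The iterates $(x^j,y^j)$ of Algorithm~\ref{algo:PD} have the following properties.
\begin{itemize}
\item[(i)] They are bounded, and every accumulation point has the form $(x^*,x^*)$
with $x^*$ feasible for $(P)$. For each such point there are an index set $\Lcal$
with $|\Lcal|=k$ and a subsequence along which
\begin{equation} \label{eq:subseq}
x^j\to x^*, \qquad y^j\to x^*, \qquad y^j_{\Lcal^c}=0.
\end{equation}
In particular, $x^*_{\Lcal^c}=0$.
\item[(ii)] Whether or not the restart is used, if \eqref{eq:subseq} holds along a
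subsequence with $|\Lcal|=k$, and Robinson's condition holds at $x^*$ for $\Lcal$,
then $x^*$ is a KKT point for $\Lcal$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $q_\rho(\xf,\xf)\le\Upsilon$ for every $\rho$, the restart keeps the right
side of \eqref{eq:descent} at most $\Upsilon$. Thus
$\|x^j-y^j\|^2\le\Upsilon/\rho_j\to0$. All the claims follow, because $\Ycal$ is
compact, $\Xcal$ is closed, and there are only finitely many index sets.

(ii) We work along the subsequence. Let
$T:=\{d\mid d_{\Lcal^c}=0,\ d^Tx^*=0\}$, so that
$T^\perp=\{\mu x^*+w\mid \mu\in\R,\ w_\Lcal=0\}$. We claim that, for $d\in T$,
\begin{equation} \label{eq:claim}
(x^*)^TAx^*>\phi \quad\mbox{or}\quad d^TAx^*>0
\qquad\Longrightarrow\qquad d^TMx^*\ge0 .
\end{equation}
Set
\[
d^j:=d-(d^Ty^j)\,y^j .
\]
Then $d^j\to d$, and $d^j$ is supported in $\Lcal$ and orthogonal to $y^j$. By
Lemma~\ref{lem:parallel}, it is orthogonal to $x^j$ as well. For large $j$, the
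hypothesis of \eqref{eq:claim} gives $(x^j)^TAx^j>\phi$ or $(d^j)^TAx^j>0$. In
either case $x^j+td^j\in\Xcal$ for all small $t>0$, so the optimality of $x^j$ yields
\begin{equation} \label{eq:test}
0\ \le\ \frac12\,\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}q_{\rho_j}(x^j+td^j,y^j)
\ =\ (d^j)^TMx^j+\rho_j\underbrace{(d^j)^T(x^j-y^j)}_{=\,0}.
\end{equation}
Letting $j\to\infty$ proves \eqref{eq:claim}.

If $(x^*)^TAx^*>\phi$, then \eqref{eq:claim} applied to $\pm d$ gives
$Mx^*\in T^\perp$, which is \eqref{eq:kkt} with $\lambda=0$. If
$(x^*)^TAx^*=\phi$, then a pair $(d,v)$ producing $(-2,0,0)$ in \eqref{eq:rob} has
$d\in T$ and $d^TAx^*=1-v/2>0$. By \eqref{eq:claim} and Lemma~\ref{lem:farkas},
$Mx^*-\lambda Ax^*\in T^\perp$ for some $\lambda\ge0$, which is again \eqref{eq:kkt}.
\end{proof}

Two comments are in order, on the origin of the ingredients and on the inner loop.

\begin{remark}
The estimate in part (i) is that of Lu and Zhang \cite{LZ}.
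Lemma~\ref{lem:parallel} is a weak form of \cite[Lemma~3.2]{MS}, which serves there
to define the multiplier of the constraint $x^Tx=1$. The single direction that we
take from Robinson's condition is the one in the constraint qualification of
Mangasarian and Fromovitz \cite{MF}. Approximating a tangent direction at the limit
by tangent directions at nearby points is a familiar idea, and it can be viewed as
the primal side of the cone-continuity property of \cite{AMRS}. The simplification
comes from the explicit choice of $d^j$, which removes $\rho_j$ from
\eqref{eq:test} exactly.
\end{remark}

\begin{remark} \label{rem:inner}
A pair satisfying \eqref{eq:saddle} is always available, by the following argument
from \cite{LZ}. Fix $j$ and drop it from the notation. The inner iterates stay in a
compact sublevel set of $q_\rho$, and their values decrease to a limit $\bar q$.
For all $x\in\Xcal$, $y\in\Ycal$, and $s\ge1$, we have $\bar q\le q_\rho(x,y^s)$ and
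$\bar q\le q_\rho(x^s,y)$. Any accumulation point has value $\bar q$ and hence
satisfies \eqref{eq:saddle}.

Exact optimality is not essential. Suppose that the inner loop returns
$(x^{j,s},y^{j,s})$ with $\rho_j\|y^{j,s}-y^{j,s-1}\|\le\varepsilon_j$, where
$\varepsilon_j\to0$. Then \eqref{eq:descent} and the optimality of $y^j$ still
hold, while $x^j$ is optimal for $y^{j,s-1}$. In place of \eqref{eq:test} we get
$(d^j)^TMx^j\ge-\varepsilon_j\|d^j\|$, and the rest of the proof is unchanged.
\end{remark}

\section{The Scheme without Restarts} \label{sec:norestart}

Penalty methods can have infeasible limits in general; see \cite{KL}. The following
example shows that this happens for \cite[Algorithm~3]{MS}, on a feasible instance
of $(P)$ and from every starting point.

\begin{example} \label{ex:fail}
Let $N=2$, $k=1$, $\phi=16$, $A=\diag(9,18)$, $M=\diag(9,21)$, and $\rho_0=1$, and
omit the restart. Here $\Ycal=\{\pm e_1,\pm e_2\}$. The feasible points are
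$\pm e_2$, and Robinson's condition holds at both. Expanding the squares verifies
that
\begin{align*}
q_1(x,e_2)&=\tfrac{10}{9}\,x^TAx+2\big(x_2-\tfrac12\big)^2+\tfrac12,\\
q_\rho(x,e_1)&=x^TAx+3x_2^2+\rho\Big[\tfrac1{36}\big(x^TAx-16\big)
+\tfrac34\big(x_1-\tfrac43\big)^2+\tfrac12x_2^2+\tfrac19\Big].
\end{align*}
By the first identity, the minimizers of $q_1(\cdot,e_2)$ on $\Xcal$ are
$(\pm\sqrt{23/18},\,1/2)$, whose nearest points in $\Ycal$ are $\pm e_1$. By the
second, for every $\rho>0$ the only minimizer of $q_\rho(\cdot,e_1)$ on $\Xcal$ is
$\frac43e_1$, whose only nearest point in $\Ycal$ is $e_1$. The same holds with all
signs reversed. Hence, for any $y^{0,0}$ and $r$, the sequence $(x^j,y^j)$ is
constant and equal to $\pm(\frac43e_1,e_1)$. The two limits differ, and neither is
feasible.
\end{example}

The restart can nevertheless be dropped if the scheme is initialized with more care.

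\begin{proposition} \label{prop:norestart}
There is $\delta>0$, depending only on $A$, $\phi$, and $k$, with the following
property. If $y^{0,0}$ is feasible for $(P)$ and
$\rho_0>(y^{0,0})^TMy^{0,0}/\delta^2$, then both parts of
Proposition~\ref{prop:main} hold for Algorithm~\ref{algo:PD} without the restart.
\end{proposition}

\begin{proof}
Call $(x,y)\in\Xcal\times\Ycal$ a \emph{nearest pair} if $x$ is a point of $\Xcal$
nearest to $y$ and $y$ is a point of $\Ycal$ nearest to $x$. We first show that, for
some $\delta>0$, every nearest pair with $x\ne y$ has $\|x-y\|\ge\delta$.

Otherwise, a sequence of such pairs converges to a point $(z,z)$ with $\|z\|=1$,
and we may assume that $z$ and all the $y$'s are supported in one set $\Lcal$ of
size $k$. Let $(x,y)$ be a term of this sequence. Since $x\ne y$, the point $x$ is
not interior to $\Xcal$, so $x^TAx=\phi$. Every $d$ with $d^TAx>0$ points into
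$\Xcal$ and thus has $d^T(x-y)\ge0$. Lemma~\ref{lem:farkas} with $T=\R^N$ gives
$x-y=\tau Ax$, where $\tau>0$ because $x\ne y$. By Lemma~\ref{lem:parallel}, it
follows that
\[
(Ax)_\Lcal=\nu\,y_\Lcal, \qquad\mbox{where}\qquad
\nu=y^TAx=\phi-\tau\|Ax\|^2<\phi .
\]
Along the sequence, $\nu\to z^TAz=\phi$, and so $(Az)_\Lcal=\phi z_\Lcal$. Therefore
\[
\tau\,(Az)^T(Ax)=z^TAx-z^TAy=(\nu-\phi)\,z^Ty .
\]
When $(x,y)$ is close to $(z,z)$, the left side is positive and the right side is
negative. This contradiction establishes the existence of $\delta$.

Now let $c_j:=q_{\rho_j}(x^j,y^j)/\rho_j$. By \eqref{eq:descent} and
$y^{j+1,0}=y^j$, we have
$c_{j+1}\le q_{\rho_{j+1}}(x^j,y^j)/\rho_{j+1}\le c_j$. Since $y^{0,0}\in\Xcal$,
\[
\|x^j-y^j\|^2\le c_j\le c_0\le (y^{0,0})^TMy^{0,0}/\rho_0<\delta^2 .
\]
In particular, the iterates are bounded. As in \cite{GMSS,KL}, divide the
inequalities expressing \eqref{eq:saddle} by $\rho_j$ and pass to the limit. This
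shows that every accumulation point is a nearest pair. Its components are less than
$\delta$ apart, so they coincide. Hence $\|x^j-y^j\|\to0$, which is the only
consequence of the restart used in Proposition~\ref{prop:main}.
\end{proof}

\section{Conclusion}

The convergence theorem for the penalty decomposition scheme follows from one
directional derivative, taken along a direction in which the penalty term is
stationary. Multipliers appear only at the limit point, and Robinson's condition is
used only to supply one vector. Feasibility of the limit can fail for the
unsafeguarded scheme. It is ensured by the restart of Lu and Zhang, or by a feasible
start with a sufficiently large initial penalty.

\end{document}
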